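\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{A Nearly Optimal Active Set Method for Second-Order Points\\
with Exact Complementarity under Polyhedral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active set method can stop when the projected gradient has norm at most $\epsilon$ and the Hessian, reduced to the null space of the active constraints, has no eigenvalue below $-\gamma$. Such a point is an exact local minimizer of a nearby objective. We determine how many function values, gradients and Hessian-vector products are needed to find one on a given polyhedron, when the objective is bounded below and has Lipschitz gradient and Hessian. For $\gamma$ of order $\sqrt\epsilon$ the answer is $\epsilon^{-11/4}$, up to factors polylogarithmic in the dimension and in $1/\epsilon$. This is $1/\epsilon$ times the known bound without constraints. The upper bound is attained by a randomized active set method and does not depend on the number or conditioning of the constraints. The lower bound holds for all randomized algorithms, on quadratic programs with sparse constraints and dimension polynomial in $1/\epsilon$. We also find the tight trade-off when complementarity may be violated by any prescribed amount up to order $\epsilon^2$.
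\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min\,\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\R^n:Ax\le b\},
\end{equation}
where $A\in\R^{m\times n}$ and $f$ is smooth and possibly nonconvex, with gradient $g$ and Hessian $H$. The polyhedron is known. The objective is reached through \emph{calls}, each of which returns a value $f(x)$, a gradient $g(x)$, or a product $H(x)u$. This is the usual model when $n$ is too large for the Hessian to be formed.

Hager and Tarzanagh \cite{HT} solve \eqref{P} by alternating gradient projection with Newton and negative curvature steps on the faces of $\Omega$. Their method monitors the norm $E(x)$ of the projection of $-g(x)$ onto the tangent cone \cite{CM}, and the smallest eigenvalue $\sigma(x)$ of the Hessian reduced to the null space of the constraints active at $x$. Their convergence results are asymptotic. We ask how much work it takes, by any method, to reach a point with $E(x)\le\epsilon$ and $\sigma(x)\ge-\gamma$.

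The answer depends on a feature that distinguishes active set methods from interior methods: their multipliers are exactly complementary. To measure its effect, define for $x\in\Omega$ and $\delta\ge0$
\[
E_\delta(x)=\min\big\{\|g(x)+A\T\lambda\|:\ \lambda\ge0,\ \lambda\T(b-Ax)\le\delta\big\},
\]
so that $E_0=E$. We call $x\in\Omega$ an \emph{$(\epsilon,\delta,\gamma)$-point} if
\[
E_\delta(x)\le\epsilon\qquad\text{and}\qquad\sigma(x)\ge-\gamma .
\]
The main case is $\delta=0$. Then $\epsilon$ and $\gamma$ bound the backward error of $x$ as a local minimizer on $\Omega$ (Proposition~\ref{prop:back}).

Suppose that $\|H\|\le L$, that $H$ is $\rho$-Lipschitz, and that the initial objective gap is at most $\Delta$. Let $\gamma\le L$ and $0\le\delta\le\epsilon^2/L$, and put
\begin{equation}\label{N}
\mc N=\sqrt{\frac L\gamma}\;\frac{\Delta}{\delta+\gamma\epsilon^2/L^2}.
\end{equation}
We give a randomized active set method that finds an $(\epsilon,\delta,\gamma)$-point with high probability after
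\[
\widetilde O\Big(\mc N+\sqrt{L/\gamma}\,\big(1+\rho^2\Delta/\gamma^3\big)\Big)
\]
calls (Theorem~\ref{thm:upper}). The dimension enters only through logarithms, and neither a constraint qualification nor strict complementarity is assumed. Conversely, for small tolerances every randomized algorithm needs a constant multiple of $\mc N$ calls. This holds even for quadratic objectives, with $m\le2n$ sparse constraints and $n$ polynomial in $\mc N$ (Theorem~\ref{thm:lower}).

For the customary choice $\gamma=\sqrt{\rho\epsilon}$ the two bounds agree up to logarithms. When $\delta=0$ they give
\[
\mc N=L^{5/2}\rho^{-3/4}\Delta\,\epsilon^{-11/4}.
\]
In comparison, $O(\epsilon^{-2})$ calls suffice for $E(x)\le\epsilon$ alone, and $\widetilde O(\epsilon^{-7/4})$ calls suffice for both conditions when there are no constraints \cite{Agarwal,CDHS18}.

\medskip
{\bf Related work.}
The two-phase structure used here comes from \cite{HZ,HT}. The closest complexity result is that of Lu, Razaviyayn, Yang, Huang and Hong \cite{SNAP}. They impose the same curvature condition, but measure first-order error by the gradient mapping, which does not enforce exact complementarity. Their iteration bound carries a factor $\min\{n,m\}$, since a negative curvature step may add only one constraint. Our condition with $\delta=\epsilon^2/L$ implies theirs up to a factor of two, so Theorem~\ref{thm:upper} also replaces this factor by logarithms. The computational complexity of their condition is studied in \cite{KPP}.

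Barrier methods \cite{HLY,HL}, and the projected Newton-CG method of Xie and Wright for bounds \cite{XW}, have better rates for conditions in which derivatives are scaled down near the boundary. Our lower bound shows that such rates are impossible in our model for the unscaled active set test on general polyhedra. Stronger targets meet computational barriers: it is NP-hard to check curvature on the whole critical cone \cite{NLR}, or to locate a point near a local minimizer of the unperturbed problem \cite{AZ}. For first-order stationarity under constraints, a lower bound of order $\epsilon^{-2}$ is proved by a resisting oracle in \cite{Barrier}.

Several tools have earlier sources. Our key estimate is a finite-difference form of Stein's identity \cite{Stein}, which relates the sensitivity of a projection to the dimension of the face it reaches \cite{MW}. Gaussian projections are used to make many constraints tight in discrepancy theory \cite{Roth}. Chains hidden by random rotations are standard in lower bounds \cite{CDHS20}, and likelihood ratios are used to track the overlap with a planted vector in \cite{SER}.

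\medskip
{\bf Outline.}
Section~\ref{sec:alg} describes the method and Section~\ref{sec:upper} bounds its cost. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} lists limitations and open questions.

\medskip
{\bf Notations.}
Unmarked norms are Euclidean or spectral, and $\mc P_\Omega$ is the projection onto $\Omega$. For $x\in\Omega$ we write
\[
\mc A(x)=\{i:(Ax-b)_i=0\},\qquad V(x)=\{u:(Au)_i=0\text{ for }i\in\mc A(x)\},
\]
and $\Omega(x)=\Omega\cap(x+V(x))$ is the smallest face containing $x$. Thus $\sigma(x)$ is the minimum of $u\T H(x)u$ over unit vectors $u\in V(x)$, and is $+\infty$ at a vertex. We put $\kappa=L/\gamma$. Constants in $O(\cdot)$ are absolute. Auxiliary symbols in Section~\ref{sec:lower} are independent of those in Sections~\ref{sec:alg} and~\ref{sec:upper}.

\section{Algorithm structure}\label{sec:alg}

We begin with the meaning of the termination test. If $E_\delta(x)\le\epsilon$, then writing $g=(g+A\T\lambda)-A\T\lambda$ gives
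\begin{equation}\label{vi}
g(x)\T(y-x)\ge-\epsilon\|y-x\|-\delta\qquad\text{for all }y\in\Omega .
\end{equation}
For $\delta=0$ more is true. An \emph{$(\epsilon,\gamma)$-perturbation of $f$ at $x$} is a function $f(y)+r\T(y-x)+\frac12(y-x)\T Q(y-x)$ with $\|r\|\le\epsilon$, $Q$ symmetric, and $\|Q\|\le\gamma$.

\begin{proposition}\label{prop:back}
If $x$ is a local minimizer on $\Omega$ of an $(\epsilon,\gamma)$-perturbation of $f$ at $x$, then $x$ is an $(\epsilon,0,\gamma)$-point. Conversely, if $\epsilon'>\epsilon$ and $\gamma'>\gamma$, then every $(\epsilon,0,\gamma)$-point is a strict local minimizer on $\Omega$ of an $(\epsilon',\gamma')$-perturbation.
\end{proposition}

\begin{proof}
The first claim follows from the first- and second-order necessary conditions. For the second, take $\lambda$ attaining $E(x)$ and increase its active components slightly. Put $r=-g(x)-A\T\lambda$ and $Q=\gamma'I$. Then $x$ is a strictly complementary stationary point of the perturbed problem. Its critical cone is $V(x)$, on which the perturbed Hessian is positive definite.
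\end{proof}

The first phase of the method is the gradient projection step
\[
\mathrm{GP}(x)=\mc P_\Omega\big(x-g(x)/L\big).
\]
The second phase only adds constraints, as in \cite{HT}, but it does not follow a leftmost eigenvector. To see why, take $f(x)=-\frac12\sum h_ix_i^2$ with distinct $h_i\in[\frac12,1]$ on the cube $\|x\|_\infty\le n^{-1/2}$. Starting at the origin, that rule fixes one variable per step and needs $n$ steps, although $L$ and $\Delta$ are at most one. We instead apply a random force along all directions of nearly minimal curvature at once.

Fix a target decrease $D>0$ and the parameters
\begin{equation}\label{par}
\begin{gathered}
\eta=\tfrac1{3000},\qquad \nu=10^{-5},\qquad p=\lceil\log_2(10^6n\kappa)\rceil,\qquad
\mu_j=2L\Big(1-\frac\eta{4p}\Big)^j,\\
T=\min\{j:\mu_j\le\gamma/4\},\qquad
\tau^2=\frac{D}{384Ln^4T},\qquad
\omega=\frac{\nu\eta^2}{1536\kappa n^4T}.
\end{gathered}
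\end{equation}
Since $T\le\lceil12000\,p\ln(8\kappa)\rceil$ and $4^p\ge10^6pn\kappa$, we have
\begin{equation}\label{Tsmall}
T=O(p^2),\qquad (2T+1)\,n\,4^{-p}\le\tfrac18 .
\end{equation}
The second phase starts at $y_0=x$ and works with $H=H(x)$ and the model
\[
q(y)=g(x)\T(y-x)+\tfrac12(y-x)\T H(y-x).
\]
In round $j<T$, let $\mu=\mu_j$ and $M=H+\mu I$, and let the columns of $Z$ be an orthonormal basis of $V(y_j)$. The round has three parts.

\emph{Force.} Chebyshev approximation provides a polynomial $r_\mu$ of degree $O(\sqrt\kappa\log p)$ with $1-\frac1{4p}\le t\,r_\mu(t)\le1$ for $t\in[\eta\mu,3L]$. Draw a standard Gaussian vector $\xi\in\R^n$ and set
\begin{equation}\label{force}
v_j=\sqrt{D\mu}\,B\xi,\qquad B=Z\big(\eta\mu\,r_\mu(Z\T MZ)\big)^pZ\T .
\end{equation}

\emph{Response.} For a force $v$, define
\begin{equation}\label{sub}
\varphi_v(u)=v\T u-q(y_j+u)+q(y_j)-\tfrac\mu2\|u\|^2,\qquad
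h(v)=\sup\{\varphi_v(u):y_j+u\in\Omega(y_j)\}.
\end{equation}
For a strongly convex function with condition number $\chi$, the accelerated projected gradient method reduces the objective gap in $i$ steps by a factor $2(1-\chi^{-1/2})^i$ \cite[Theorem~10.42]{Beck}. We apply it to $-\varphi_{v_j}$ from $u=0$, with curvature bounds $\eta\mu$ and $3L$. A fixed number $O(\sqrt\kappa\,p)$ of steps yields a feasible $\hat u$ such that
\begin{equation}\label{acc}
\varphi_{v_j}(\hat u)\ge(1-\omega)h(v_j)\qquad\text{whenever } Z\T MZ\succeq\eta\mu I .
\end{equation}
The same steps are taken if this condition fails.

\emph{Rounding.} The point $z=y_j+\hat u$ may lie very near constraints that are not active. The next lemma makes enough of them active. Its proof is in the Appendix.

\begin{lemma}\label{lem:round}
Given $z\in\Omega$ and $\tau>0$, one can compute $y\in\Omega(z)$, with no calls and polynomially many arithmetic operations, such that
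\begin{enumerate}
\item[(i)] $\|y-z\|\le8n^2\tau$ and $z-(y-z)/(4n)\in\Omega(z)$;
\item[(ii)] $z+w\in\Omega(z)$ for all $w\in V(y)$ with $\|w\|\le\tau$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{Randomized face optimizer, $\mathrm{RFO}(x)$}\label{alg:rfo}
\begin{algorithmic}
\STATE Set $y_0=x$.
\FOR{$j=0,\dots,T-1$}
\STATE Compute the force $v_j$ and the response $\hat u$.
\STATE Obtain $y_{j+1}$ from $z=y_j+\hat u$ by Lemma~\ref{lem:round}.
\STATE If $q(y_{j+1})\le-D$, exit with the first point of $[y_j,y_{j+1}]$ at which $q=-D$.
\ENDFOR
\STATE Return $y_T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rfo} collects these steps. It uses $O(\sqrt\kappa\,p^4)$ calls. The complete method, Algorithm~\ref{alg:main}, runs it with $C_1=5\cdot10^{10}$ and
\begin{equation}\label{D}
D=\min\Big\{\max\Big\{\frac{\gamma\epsilon^2}{4C_1pL^2},\ \frac\delta{10}\Big\},\ \frac{\gamma^3}{\rho^2(C_1p)^3}\Big\},
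\end{equation}
where the last term is omitted if $\rho=0$. Curvature is checked by the Lanczos method from a random start. After $O(\sqrt\kappa\log(n/\beta'))$ products it gives an estimate $\hat\sigma\ge\sigma(y)$, and $\hat\sigma\le\sigma(y)+\gamma/2$ with probability at least $1-\beta'$ \cite{KW}. At a vertex we set $\hat\sigma=+\infty$. Apart from calls, the method uses only linear algebra, ratio tests and Euclidean projections onto polyhedra determined by $A$, $b$, $\delta$ and the iterates.

\begin{algorithm}[t]
\caption{Randomized polyhedral active set algorithm}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: $x_0\in\Omega$; bounds $L,\rho$; tolerances $\epsilon,\delta,\gamma$; failure probability $\beta$.
\FOR{$k=0,1,\dots$}
\STATE \textbf{Phase 1}: set $\bar x=\mathrm{GP}(x_k)$.
\STATE \textbf{Phase 2}: set $y=\mathrm{RFO}(\bar x)$.
\STATE Compute the estimate $\hat\sigma$ of $\sigma(y)$ with $\beta'=\beta/(2k+2)^2$.
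\STATE If $E_\delta(y)\le\epsilon$ and $\hat\sigma\ge-\gamma/2$, stop and return $y$.
\STATE Let $x_{k+1}$ be whichever of $\bar x$ and $\mathrm{GP}(y)$ has the smaller value of $f$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Global complexity}\label{sec:upper}

Throughout this section $\epsilon>0$, $0<\gamma\le L$, $0\le\delta\le\epsilon^2/L$, and the following hold.

\begin{assumption}\label{as:a}
The function $f$ is twice continuously differentiable near $\Omega$, with $\|H(x)\|\le L$ and $\|H(x)-H(y)\|\le\rho\|x-y\|$ for $x,y\in\Omega$.
\end{assumption}

\begin{assumption}\label{as:b}
The starting point $x_0\in\Omega$ satisfies $f(x_0)-\inf_\Omega f\le\Delta$.
\end{assumption}

\begin{lemma}\label{lem:gp}
Let $x\in\Omega$ and $x^+=\mathrm{GP}(x)$. Then $f(x^+)\le f(x)-E(x^+)^2/(8L)$. If $E_\delta(x)>\epsilon$, then also $f(x^+)\le f(x)-\delta/2$.
\end{lemma}

\begin{proof}
Let $u=x^+-x$. There is $\lambda\ge0$ with $g(x)+Lu+A\T\lambda=0$ and $\lambda\T(b-Ax^+)=0$. Hence $E(x^+)\le2L\|u\|$. Moreover $\delta':=\lambda\T(b-Ax)=-g(x)\T u-L\|u\|^2$ is nonnegative, and
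\[
f(x^+)\le f(x)+g(x)\T u+\tfrac L2\|u\|^2=f(x)-\delta'-\tfrac L2\|u\|^2 .
\]
This gives the first claim. If $E_\delta(x)>\epsilon$, then $\delta'>\delta$ or $L\|u\|>\epsilon$, which gives the second.
\end{proof}

We analyze the second phase through a potential. If $\lambda_1,\lambda_2,\dots$ are the eigenvalues of $H$ reduced to $V(y_j)$, let
\[
\Psi_j=\sum_i\Big(\frac{\eta\mu_j}{\mu_j+\lambda_i}\Big)^{2p},
\]
with $\Psi_j=\infty$ if some $\lambda_i\le-\mu_j$. Since $\mu_0=2L$, we have $\Psi_0\le n4^{-p}$.

In the next two lemmas we fix a round $j$ with $\Psi_j\le1$ and condition on the earlier rounds. Then $Z\T MZ\succeq\eta\mu I$, so \eqref{acc} applies. Let $J=Z(Z\T MZ)^{-1}Z\T$, and define $J'$ in the same way from $V(y_{j+1})$ and the same $M$. Because
\[
v\T Jv=\max\{2v\T u-u\T Mu:u\in V(y_j)\}
\]
and $V(y_{j+1})\subseteq V(y_j)$, we have $0\preceq J'\preceq J\preceq(\eta\mu)^{-1}I$. The choice of $r_\mu$ gives
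\[
\tfrac12(\eta\mu J)^{2p}\preceq B^2\preceq(\eta\mu J)^{2p}.
\]
The force $v=v_j$ is Gaussian with covariance $\Sigma=D\mu B^2$, and so
\begin{equation}\label{moments}
\EE\|v\|^2\le D\mu\Psi_j,\qquad \eta\tr(\Sigma J)\le D\Psi_j .
\end{equation}

\begin{lemma}\label{lem:det}
Let $u=y_{j+1}-y_j$. For $0\le t\le1$,
\begin{equation}\label{descent}
\frac t2h(v)+\frac\mu4\|tu\|^2\le q(y_j)-q(y_j+tu)+\frac{\|v\|^2}\mu+\frac D{2T}.
\end{equation}
In addition,
\begin{equation}\label{pot}
\Psi_{j+1}\le\frac{8\eta}D\tr(\Sigma J')+2n4^{-p}.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=u-\hat u$. Since $\varphi_v$ is quadratic with Hessian $-M$,
\[
\varphi_v(u)+4n\,\varphi_v\Big(\hat u-\frac w{4n}\Big)=(4n+1)\varphi_v(\hat u)-\frac12\Big(1+\frac1{4n}\Big)w\T Mw .
\]
By Lemma~\ref{lem:round}(i), the second term on the left is at most $4n\,h(v)$, and $w\T Mw\le192Ln^4\tau^2=D/(2T)$. With \eqref{acc} this gives $\varphi_v(u)\ge h(v)/2-D/(2T)$. Concavity and $\varphi_v(0)=0$ give $\varphi_v(tu)\ge t\varphi_v(u)$. Now \eqref{descent} follows from \eqref{sub} and $v\T(tu)\le\|v\|^2/\mu+\mu\|tu\|^2/4$.

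Let $S=\eta\mu J$ and $S'=\eta\mu J'$. Each eigenvalue $\lambda$ of $H$ reduced to $V(y_{j+1})$ satisfies $\mu+\lambda\ge\eta\mu$, and hence $\mu_{j+1}+\lambda\ge(1-\frac1{4p})(\mu+\lambda)$. Using also $s^{2p}\le2s^{2p+1}+4^{-p}$ for $s\ge0$, we get
\[
\Psi_{j+1}\le2\tr S'^{\,2p}\le4\tr S'^{\,2p+1}+2n4^{-p}.
\]
If $e$ is a unit eigenvector of $S'$ with eigenvalue $s$, Jensen's inequality gives $e\T S^{2p}e\ge(e\T Se)^{2p}\ge s^{2p}$. Therefore
\[
\tr S'^{\,2p+1}\le\tr(S^{2p}S')\le2\tr(B^2S')=2\eta\tr(\Sigma J')/D,
\]
which proves \eqref{pot}.
\end{proof}

The next lemma is the main step. It says that a round either has a large response to the force, or moves to a face on which most of $\tr(\Sigma J)$ has been lost.

\begin{lemma}\label{lem:stein}
If $\mc E$ is an event determined by $v$ and $\PP(\mc E)\ge1-\nu$, then
\[
\EE\big[\one_{\mc E}\tr(\Sigma J')\big]\le\tfrac1{32}\tr(\Sigma J)+42\,\EE\big[\one_{\mc E}h(v)\big].
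\]
\end{lemma}

\begin{proof}
Let $X=v\T Jv$. Then $\EE X=\tr(\Sigma J)$ and $\EE X^2\le3(\EE X)^2$, so
\begin{equation}\label{cs}
\EE[\one_{\mc F}X]\le\sqrt{3\PP(\mc F)}\;\EE X\qquad\text{for every event }\mc F .
\end{equation}
Let $v'$ be an independent copy of $v$, let $t=\sqrt\omega$, and put
\[
\Theta=h(v+tv')+h(v-tv')-2h(v).
\]
The function $h$ is convex, so $\Theta\ge0$. We estimate $\EE\Theta$ from both sides.

By \eqref{moments}, $\|v'\|^2\le D\mu/\nu$ with probability at least $1-\nu$. In that case \eqref{par} and $\mu>\gamma/4$ give $\|tJ'v'\|\le\tau$. By Lemma~\ref{lem:round}(ii), both points $\hat u\pm tJ'v'$ are then feasible in \eqref{sub}. Since $J'MJ'=J'$,
\[
\varphi_{v+tv'}(\hat u+tJ'v')+\varphi_{v-tv'}(\hat u-tJ'v')=2\varphi_v(\hat u)+\omega\,v'^{\top}J'v',
\]
and \eqref{acc} yields $\Theta/\omega\ge v'^{\top}J'v'-2h(v)$. We use this bound when $\mc E$ also holds, and $\Theta\ge0$ otherwise. As $J'\preceq J$ is independent of $v'$, \eqref{cs} gives
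\begin{equation}\label{below}
\EE\Theta/\omega\ge\EE\big[\one_{\mc E}\tr(\Sigma J')\big]-\sqrt{3\nu}\,\EE X-2\,\EE\big[\one_{\mc E}h(v)\big].
\end{equation}

For the other side, let $u_v$ be the maximizer in \eqref{sub}. Every feasible $u$ satisfies $\varphi_v(u)\le h(v)-\frac12(u-u_v)\T M(u-u_v)$. Hence
\[
0\le h(v+w)-h(v)-u_v\T w\le\tfrac12w\T Jw\qquad\text{for all }v,w.
\]
It follows that $\psi(s)=\frac12(h(sv)+h(-sv))$ is even, convex and nonnegative, and has an $X$-Lipschitz derivative. Thus $0\le\psi'(1)\le X$. Also $0\le\psi(1-\frac1{40})\le\psi(1)-\frac1{40}\psi'(1)+\frac1{3200}X$, so that
\[
\psi'(1)\le40\psi(1)+X/80 .
\]
Use this bound when both $v$ and $-v$ belong to $\mc E$, and $\psi'(1)\le X$ otherwise. By symmetry and \eqref{cs},
\[
\EE\psi'(1)\le40\,\EE\big[\one_{\mc E}h(v)\big]+\big(\tfrac1{80}+\sqrt{6\nu}\big)\EE X .
\]
Finally, $v\pm tv'$ has the law of $\sqrt{1+\omega}\,v$, so
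\[
\EE\Theta=2\,\EE\big[\psi(\sqrt{1+\omega})-\psi(1)\big]\le\omega\,\EE\psi'(1)+\tfrac14\omega^2\,\EE X .
\]
Combine the last two displays with \eqref{below}, and note that $\frac1{80}+\sqrt{6\nu}+\sqrt{3\nu}+\frac\omega4<\frac1{32}$.
\end{proof}

\begin{lemma}\label{lem:rfo}
With probability at least $\nu/4$, the point $y=\mathrm{RFO}(x)$ satisfies $\|y-x\|^2\le C_1pD/\gamma$ and one of the following:
\begin{enumerate}
\item[(i)] $q(y)=-D$;
\item[(ii)] $q(y)\le3D$, and $u\T H(x)u\ge-\frac\gamma4\|u\|^2$ for all $u\in V(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_j=\sum_{i<j}\|v_i\|^2/\mu_i$. If there has been no exit before round $j$, put
\[
Y_j=\Psi_j+\frac{q(y_j)+D}{4D}+\frac{W_j}{2D}.
\]
If the exit occurred in round $j-1$, put $Y_j=W_j/(2D)$. All terms are nonnegative. Let $j_*$ be the first $j$ for which one of the following holds: round $j-1$ exited; $Y_j\ge1$; $j=T$; or the conditional probability of an exit in round $j$ exceeds $\nu$.

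Let $j<j_*$, condition on the earlier rounds, and let $\mc E$ be the event that round $j$ does not exit. By \eqref{pot}, Lemma~\ref{lem:stein}, \eqref{moments} and $336\eta\le\frac18$, and then by \eqref{descent},
\begin{align*}
\EE[\one_{\mc E}\Psi_{j+1}]
&\le\frac{\Psi_j}4+\frac{\EE[\one_{\mc E}h(v_j)]}{8D}+2n4^{-p}\\
&\le\frac{\Psi_j}2+\frac{\EE[\one_{\mc E}(q(y_j)-q(y_{j+1}))]}{4D}+\frac1{8T}+2n4^{-p}.
\end{align*}
Since $\EE W_{j+1}\le W_j+D\Psi_j$, it follows that $\EE Y_{j+1}\le Y_j+\frac1{8T}+2n4^{-p}$. Summing and using \eqref{Tsmall}, we get $\EE Y_{j_*}\le\frac14+\frac18+\frac18$. Thus $Y_{j_*}<1$ with probability at least $\frac12$.

Suppose that $Y_{j_*}<1$, so $W_{j_*}<2D$. If an exit has occurred, (i) holds. If there was no exit and $j_*=T$, then $\Psi_T<1$ and $q(y_T)<3D$, so (ii) holds. In the remaining case, \eqref{moments} and Markov's inequality show that, with conditional probability at least $\nu/2$, round $j_*$ exits and $\|v_{j_*}\|^2\le2D\mu_{j_*}/\nu$.

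Consequently, with probability at least $\nu/4$, (i) or (ii) holds, every executed round has $\Psi_j<1$, and $\sum_j\|v_j\|^2/\mu_j\le(2+2/\nu)D$. Let $u_j$ be the steps taken, the last one being shortened at an exit. Summing \eqref{descent} gives $\sum_j\mu_j\|u_j\|^2\le10^6D$. Since $\sum_{j<T}1/\mu_j\le48000p/\gamma$, the Cauchy--Schwarz inequality gives the bound on $\|y-x\|$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:a} and~\ref{as:b} hold, and let $\epsilon>0$, $0<\gamma\le L$, $0\le\delta\le\epsilon^2/L$ and $0<\beta<\frac12$. With probability at least $1-\beta$, Algorithm~\ref{alg:main} returns an $(\epsilon,\delta,\gamma)$-point after
\[
\widetilde O\bigg(\sqrt{\frac L\gamma}\Big(1+\frac\Delta{\delta+\gamma\epsilon^2/L^2}+\frac{\rho^2\Delta}{\gamma^3}\Big)\bigg)
\]
calls. The hidden factor is polynomial in the logarithms of $n$, $1/\beta$ and the displayed quantity, and does not otherwise depend on $\Omega$.
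\end{theorem}

\begin{proof}
We claim that an iteration in which the conclusion of Lemma~\ref{lem:rfo} holds either stops or lowers $f$ by at least $D/2$. Let $r=\|y-\bar x\|$. By \eqref{D}, $\rho r\le\gamma/(C_1p)$. Hence
\[
\|H(y)-H(\bar x)\|\le\gamma/4,\qquad |f(y)-f(\bar x)-q(y)|\le\rho r^3/6\le D/2 .
\]
In alternative (i) we have $f(y)\le f(\bar x)-D/2$, as claimed. In alternative (ii) we have $\hat\sigma\ge\sigma(y)\ge-\gamma/2$, so the algorithm stops unless $E_\delta(y)>\epsilon$. If it does not stop, there are two cases.

\textbf{Case 1}: $D\le\delta/10$. By Lemma~\ref{lem:gp}, $f(\mathrm{GP}(y))\le f(\bar x)+\frac72D-5D$.

\textbf{Case 2}: $D\le\gamma\epsilon^2/(4C_1pL^2)$. Then $r\le\epsilon/(2L)$. Since $\mc A(\bar x)\subseteq\mc A(y)$, a multiplier that is complementary at $\bar x$ is complementary at $y$. Thus $\epsilon<E(y)\le E(\bar x)+Lr$, and $E(\bar x)>\epsilon/2$. By Lemma~\ref{lem:gp}, $f(\bar x)\le f(x_k)-\epsilon^2/(32L)\le f(x_k)-D$.

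This proves the claim. As $f(x_k)$ never increases, there are at most $1+2\Delta/D$ such iterations. Each iteration is of this kind with conditional probability at least $\nu/4$. By a Chernoff bound, the algorithm stops within $O(\Delta/D+\log(1/\beta))$ iterations with probability at least $1-\beta/2$. All Lanczos estimates are accurate with probability at least $1-\beta/2$, and then the output has $\sigma(y)\ge-\gamma$. Iteration $k$ costs $O(\sqrt\kappa\,(p^4+\log((k+1)/\beta)))$ calls. Substituting \eqref{D} completes the proof.
\end{proof}

For bound constraints, exact complementarity can be restored at the end. The next section shows that general polyhedra are strictly harder.

\begin{corollary}\label{cor:box}
If, in addition, $\Omega$ is a box and $\rho\epsilon\le\gamma L$, then an $(\epsilon,0,\gamma)$-point can be found within the bound that Theorem~\ref{thm:upper} gives for $\delta=\epsilon^2/L$.
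\end{corollary}

\begin{proof}
Compute an $(\epsilon/4,\epsilon^2/(16L),\gamma/2)$-point $y$, and let $u=\mathrm{GP}(y)-y$. From \eqref{vi} and $g(y)\T u\le-L\|u\|^2$ we get $L\|u\|\le\epsilon/2$. Put $y'_i=y_i+u_i$ if this value is at a bound, and $y'_i=y_i$ otherwise. In both cases $-g_i(y)$ is within $L|u_i|$ of the normal cone of the $i$th interval at $y'_i$. So $E(y')\le2L\|u\|\le\epsilon$. Also $V(y')\subseteq V(y)$, so $\sigma(y')\ge-\gamma/2-\rho\|u\|\ge-\gamma$.
\end{proof}

\section{Lower complexity bound}\label{sec:lower}

We build a quadratic program with $N$ stages. In each stage a hidden direction has curvature of order $-1/K^2$, and $K$ calls are needed to trace it. This curvature can be removed only by placing certain variables at their bounds. Those variables then push on a switch with a very short range. Moving the switch gains only $O(1/K^2)$ in the objective, but the first-order test forces it to move. This releases the constraints that could have blocked the negative curvature of the next stage.

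\subsection{A family of quadratic programs}

Fix $k=480$ and integers $N\ge1$, $K\ge k$. Put
\[
\zeta=\frac1{100K^2},\qquad P=P_0(NK)^4,\qquad R=P^{20},\qquad s=R^{99},\qquad d=sR=R^{100},
\]
where $P_0$ is a sufficiently large absolute constant divisible by $20$. The symbol $o(1)$ denotes a quantity that tends to zero as $P_0\to\infty$, uniformly in $N$ and $K$.

A \emph{planted pair} $(c,U)$ is drawn as follows. Split the coordinates of $\R^d$ into $s$ groups of size $R$. In each group, independently, $c$ has one nonzero entry $\pm s^{-1/2}$, with uniform position and sign. Given $c$, the orthogonal matrix $U$ has the Haar distribution conditioned on
\[
c\T Ue_1\ge\theta:=(1-d^{-2})^{1/2}.
\]
In particular $\|c\|=1$ and $\|Ue_1-c\|\le2/d$.

A \emph{layer} is a pair $(\ell,i)$ with $0\le\ell\le NK$ and $1\le i\le k$, and $\ell$ is its \emph{level}. Each layer receives an independent planted pair. The vector $x$ consists of the following blocks in $\R^d$, for $1\le t\le N$, $1\le i,j\le k$ and $1\le l<K$:
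\begin{center}
\begin{tabular}{lll}
\hline
role & block & layer\\
\hline
switch & $p_{tj},\ q_{tj}$ & $((t-1)K,\ j)$\\
gate & $w_{tij}$ & $((t-1)K,\ j)$\\
chain & $y_{til}$ & $((t-1)K+l,\ i)$\\
stop & $z_{ti}$ & $(tK,\ i)$\\
\hline
\end{tabular}
\end{center}
We also let $z_{0j}$ be the constant vector $c$ of layer $(0,j)$. The polyhedron $\Omega$ is given by the componentwise inequalities
\begin{equation}\label{Omega}
|z_{ti}|\le\frac1{\sqrt s},\qquad
|p_{tj}|\le q_{tj}\le\frac\zeta{\sqrt s},\qquad
|w_{tij}|\le\frac P\zeta\,q_{tj},\qquad
\one\T q_{tj}\le P\zeta\sqrt s .
\end{equation}
It contains $0$ and does not depend on the planted pairs. It has at most $2n$ constraints, with at most $4n$ nonzero coefficients.

A tilde on a block denotes multiplication by $U\T$, where $U$ belongs to the layer of the block. With the abbreviations $\tilde y_{ti0}=K^{-1/2}\sum_j\tilde w_{tij}$ and $\tilde y_{tiK}=K^{-1/2}\tilde z_{ti}$, define
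\begin{align*}
\phi_{ti}&=\frac12\sum_{l=1}^K\|\tilde y_{til}-\tilde y_{ti,l-1}\|^2+\frac1{2K^2}\Big(\sum_j\|w_{tij}\|^2-\frac13\|z_{ti}\|^2\Big),\\
f&=\sum_{t,i}\phi_{ti}+\sum_{t,j}\Big(\frac{\one\T q_{tj}}{2\sqrt s}-p_{tj}\T z_{t-1,j}\Big).
\end{align*}
Since $K\ge k$, the sums of squared differences have a Hessian of norm at most $4$. The diagonal terms and the bilinear terms each contribute at most $1$. Thus $\|H\|\le6$.

Let $\Pi=I-e_1e_1\T$ and $\mc W=\{w\in\R^d:\|w\|_\infty\le P/\sqrt s,\ \|w\|_1\le P^2\sqrt s\}$. By \eqref{Omega}, every feasible gate lies in $\mc W$. Call the instance \emph{regular} if the matrices $U,U'$ of any two different layers satisfy
\begin{equation}\label{reg}
\big|(\Pi U\T w)\T(\Pi U'^{\top}w')\big|\le P^{-2}\qquad\text{for all }w,w'\in\mc W .
\end{equation}
We use the standard bound $\PP(|\xi_1|>t)\le2e^{-rt^2/2}$ for a uniform unit vector $\xi\in\R^r$.

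\begin{lemma}\label{lem:reg}
The instance is regular with probability at least $\frac12$.
\end{lemma}

\begin{proof}
It suffices to check \eqref{reg} at the vertices of $\mc W$. Each has $Ps$ nonzero entries $\pm P/\sqrt s$, so there are at most $(2d)^{Ps}$ vertices, of squared norm $P^3$. The law of $U$ is invariant under right multiplication by orthogonal matrices that fix $e_1$. Hence $\Pi U\T w$ has a uniform direction in $e_1^\perp$, independent of $U'$. A given pair of vertices therefore violates \eqref{reg} with probability at most $2\exp(-(d-1)P^{-10}/2)\le2\exp(-sP^{10}/4)$. There are only $\exp(O(sP\log P))$ choices of layers and vertices.
\end{proof}

\subsection{Location of the second-order points}

The first lemma bounds the objective gap, and will also bound the norm of an approximate stationary point.

\begin{lemma}\label{lem:coer}
For a regular instance and every $x\in\Omega$,
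\[
\min\{2f(x),\ g(x)\T x\}\ge K^{-2}\big(\|x\|^2/32-3Nk\big).
\]
\end{lemma}

\begin{proof}
Fix $(t,i)$, omit these indices, and put
\[
C=K^2\sum_l\|\tilde y_l-\tilde y_{l-1}\|^2,\qquad S=\sum_j\|w_j\|^2,\qquad W=\sum_j\tilde w_j .
\]
Then
\begin{equation}\label{phi}
2K^2\phi=C+S-\|z\|^2/3 .
\end{equation}
The Cauchy--Schwarz inequality gives $\|\tilde y_K-\tilde y_l\|^2\le C/K$ for $0\le l\le K$. Hence $\|\tilde z-W\|^2\le C$ and $\sum_{0<l<K}\|y_l\|^2\le2\|z\|^2+2C$. The bounds on $z$ give $|e_1\T\tilde z|\le1+2\sqrt R/d\le\sqrt2$, and \eqref{reg} gives $\|\Pi W\|^2\le S+\frac12$. Therefore
\begin{equation}\label{z}
\|z\|^2\le3+2(C+S).
\end{equation}
Summing over all blocks and using $|p|\le q$, we obtain
\begin{equation}\label{xnorm}
\|x\|^2\le9Nk+8\sum_{t,i}(C+S)+2\sum_{t,j}\|q_{tj}\|^2 .
\end{equation}

Now take a switch $q=q_{tj}$, and let $z=z_{t-1,j}$. Its term in $f$ contributes to each of $2f(x)$ and $g(x)\T x$ at least
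\[
\sum_{r=1}^dq_r\Big(\frac1{2\sqrt s}-2|z_r|\Big)\ge\frac{\|q\|^2}{4\zeta}-4\zeta\|z\|^2 .
\]
Here we used $2|z_r|\le\frac1{4\sqrt s}+4\sqrt s\,z_r^2$ and $0\le q_r\le\zeta/\sqrt s$. Each stop meets at most one switch, and $\|z_{0j}\|=1$. Since $2(\frac13+\frac1{25})<\frac34$, it follows from \eqref{phi} and \eqref{z} that
\[
K^2\min\{2f(x),g(x)\T x\}\ge\frac14\sum_{t,i}(C+S)+25\sum_{t,j}\|q_{tj}\|^2-2Nk .
\]
Combine this with \eqref{xnorm}.
\end{proof}

A coordinate of a block is \emph{planted} if it lies in the support of the vector $c$ of its layer. A coordinate of a stop is \emph{saturated} if its absolute value is $s^{-1/2}$.

\begin{lemma}\label{lem:chain}
Let $x$ be a $(\frac1{25},\frac\zeta{100},2\zeta)$-point of a regular instance. Then $\|x\|\le64NK^2$, and every $z_{ti}$ has at least $s/5$ saturated planted coordinates.
\end{lemma}

\begin{proof}
Taking $y=0$ in \eqref{vi} and using Lemma~\ref{lem:coer}, we get $\|x\|^2/32\le K^2\|x\|+4Nk$. This gives the norm bound. We prove the second claim by induction on $t$. It holds for $t=0$. Assume it for $t-1$.

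\textbf{Step 1}: \emph{the switches have moved.} Fix $j$. We show that $q_{tj}$ exceeds $\zeta/(2\sqrt s)$ in at least $s/10$ planted coordinates. Otherwise there are $s/10$ coordinates $r$ at which $z=z_{t-1,j}$ is saturated and $q_{tj}\le\zeta/(2\sqrt s)$. Let $u$ have entries $\zeta/(2\sqrt s)$ in block $q_{tj}$ and $\sign(z_r)\zeta/(2\sqrt s)$ in block $p_{tj}$ at these coordinates, and zeros elsewhere. Then $(1-1/P)x+u$ satisfies \eqref{Omega}, and
\[
g(x)\T u=-\zeta/40,\qquad\|u\|\le\zeta/4 .
\]
By Lemma~\ref{lem:coer} and \eqref{vi},
\[
-\frac\zeta{40}+\frac{3Nk}{K^2P}\ge g(x)\T\Big(u-\frac xP\Big)\ge-\frac1{25}\Big(\frac\zeta4+\frac{\|x\|}P\Big)-\frac\zeta{100}.
\]
Thus $\zeta/200\le67NK^2/P$, which is false for large $P_0$.

\textbf{Step 2}: \emph{the gates are free.} If a constraint on $w_{tij}$ is active at a coordinate found in Step 1, then that entry of $w_{tij}$ exceeds $P/(2\sqrt s)$ in absolute value. This happens in at most $4s\|x\|^2/P^2\le s/20$ coordinates. So each $w_{tij}$ has $s/20$ planted coordinates that occur in no active constraint.

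\textbf{Step 3}: \emph{the stops are saturated.} Suppose that $z_{ti}$ has $4s/5$ unsaturated planted coordinates. We construct a direction $u\in V(x)$. Its block $z=z_{ti}$ is $\frac54c$ restricted to these coordinates. Its block $w_j=w_{tij}$ is $\frac{20}kc$ restricted to the $s/20$ coordinates of Step 2. In each case $c$ belongs to the layer of the block. Its chain blocks are chosen so that $\tilde y_l$ interpolates linearly between $\tilde y_0$ and $\tilde y_K$. All other blocks vanish. Then
\[
\|z\|^2=\tfrac54,\qquad e_1\T\tilde z=1+o(1),\qquad
\|w_j\|^2=\tfrac{20}{k^2},\qquad e_1\T\tilde w_j=\tfrac1k+o(1).
\]
These $k+1$ vectors lie in $\mc W$ and belong to different layers. In the notation of \eqref{phi}, applied to $u$, we have $S=\frac1{24}$, and \eqref{reg} gives
\[
C=\|\tilde z-W\|^2\le\tfrac14+\tfrac1{24}+o(1),\qquad\|W\|^2\le1+\tfrac1{24}+o(1).
\]
The switch blocks of $u$ vanish, so $K^2u\T Hu=C+S-\frac5{12}\le-\frac1{12}+o(1)$. The chain blocks have total squared norm at most $\max\{\|z\|^2,\|W\|^2\}$, so $\|u\|^2\le3$. Hence $\sigma(x)<-1/(50K^2)=-2\zeta$, a contradiction.
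\end{proof}

\subsection{Information revealed by the calls}

It remains to show that fewer than $NK$ calls do not locate the planted coordinates of the last level. The overlap of the queries with a planted vector must not grow geometrically, because $d$ is only polynomial in the number of calls. We first treat one layer.

Consider the following game against a planted pair $(c,U)$, with $\alpha=R^{-45}$. In at most $R$ adaptive steps, a player builds orthonormal vectors $h_1,h_2,\dots$ together with their images $u_i=Uh_i$.
\begin{itemize}
\item[--] In a \emph{forward} step, the player chooses $h_i$ with $|e_1\T h_i|\le\alpha$ and receives $u_i$.
\item[--] In a \emph{backward} step, the player chooses $u_i$ and receives $h_i$.
\end{itemize}
The player then names a set $\mc J$ of at most $d/100$ coordinates. The player wins if some $|e_1\T h_i|$ exceeds $\alpha$, or if $|\mc J\cap\supp c|\ge s/5$.

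\begin{lemma}\label{lem:game}
Every strategy wins with probability at most $e^{-R}$.
\end{lemma}

\begin{proof}
We may assume that the strategy is deterministic and makes exactly $R$ steps. Put $a_i=e_1\T h_i$ and $r_i^2=1-a_1^2-\dots-a_i^2$, with $r_0=1$. Call step $i$ \emph{normal} if $|a_i|\le\alpha$ and, in case it is forward, $\|u_i\|_\infty\le R^{-40}$. Let $\mc G_j$ be the event that the first $j$ steps are normal.

\textbf{Step 1}: \emph{forward steps.} Suppose that $\mc G_{j-1}$ holds and step $j$ is forward. The component of $h_j$ in the span of $e_1,h_1,\dots,h_{j-1}$ has norm $|a_j|/r_{j-1}\le2\alpha$. Given $c$, $Ue_1$ and the past, the image of the remaining component is uniform on a sphere of radius at most one, in a subspace of dimension $d-j$. So step $j$ fails to be normal with probability at most $2d\exp(-R^{20}/16)$.

\textbf{Step 2}: \emph{change of measure.} Fix $j$ and put $d_j=d-j-1$, $a=(a_i)_{i\le j}$ and $\hat c=(u_i\T c)_{i\le j}$. Let $a^F$ be $a$ with its backward entries replaced by zero. Let $\PP_0$ be the law under which $U$ is Haar distributed and independent of $c$.

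Under $\PP_0$, given the first $j$ steps, $Ue_1-\sum_{i\le j}a_iu_i$ is uniform on the sphere of radius $r_j$ orthogonal to $u_1,\dots,u_j$. The condition $c\T Ue_1\ge\theta$ implies $\|Ue_1-\theta c\|\le1/d$. It therefore confines this vector to a ball of squared radius $d^{-2}-\|a-\theta\hat c\|^2$, and is impossible if that number is negative. By monotonicity of surface area for convex bodies, a ball of radius $r$ covers at most a fraction $(r/r_j)^{d_j}$ of the sphere. On the other hand, projecting the cap onto its base gives $\PP_0(c\T Ue_1\ge\theta)\ge d^{-(d-1)}/(2d)$. So the joint law of $c$ and the first $j$ steps has a density with respect to $\PP_0$ that is at most
\begin{equation}\label{lr}
2d^{\,j+1}\exp\big(-\tfrac12d_jd^2\|a-\theta\hat c\|^2\big)\prod_{i\le j}(r_{i-1}/r_i)^{d_j}.
\end{equation}

On $\mc G_{j-1}$, a forward step $i\le j$ has $r_i^2\ge1-R\alpha^2$, and its factor in the product is at most $\exp(da_i^2/(2r_i^2))$. Together the forward factors are at most $\exp(1+d\|a^F\|^2/2)$. At a backward step $i\le j$, the factor is $(1-t^2)^{-d_j/2}$ with $t=a_i/r_{i-1}$. Under $\PP_0$, the conditional density of $t$ is at most $\sqrt d\,(1-t^2)^{(d-i-2)/2}$. The conditional mean of the factor is thus at most $\sqrt d\int_{-1}^1(1-t^2)^{-1/2}dt\le d$, and the product of the backward factors has mean at most $d^j$.

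Consequently, every event $\mc E\subseteq\mc G_{j-1}$ determined by $c$ and the first $j$ steps satisfies
\begin{equation}\label{master}
\PP(\mc E)\le2d^{2R+1}\sup\ \EE_c\Big[\one_{\mc E}\exp\Big(1+\tfrac12d\|a^F\|^2-\tfrac12d_jd^2\|a-\theta\hat c\|^2\Big)\Big].
\end{equation}
The supremum is over fixed records of $j$ steps, and $\EE_c$ refers to the prior law of $c$.

\textbf{Step 3}: \emph{backward steps.} Let $\mc E$ be the event that $\mc G_{j-1}$ holds, step $j$ is backward, and $|a_j|>\alpha$. Fix a record in $\mc E$ and put
\[
\lambda=d\,a^F+\sqrt s\,\sign(a_j)\,e_j\in\R^j,\qquad\xi=\sum_{i\le j}\lambda_iu_i .
\]
The forward part of $\xi$ has entries of size at most $d\cdot R\cdot\alpha\cdot R^{-40}=R^{16}$. Hence $\|\xi\|_\infty\le2\sqrt s$, and $\|\xi\|_4^4\le8(dR^{64}+s^2)=o(1)\,sd$. The groups of $c$ are independent, and $\cosh t\le1+t^2/2+t^4$ for $|t|\le2$. Therefore
\[
\EE_c\exp(\theta\lambda\T\hat c)=\EE_c\exp(\theta\xi\T c)
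\le\exp\Big(\frac{\theta^2\|\lambda\|^2}{2d}+\frac{\|\xi\|_4^4}{sd}\Big).
\]
Completing the square gives
\[
-\tfrac12d_jd^2\|a-\theta\hat c\|^2\le-\lambda\T(a-\theta\hat c)+\frac{\|\lambda\|^2}{2d_jd^2}.
\]
Since $\theta^2+d^{-2}=1$, the logarithm of the expectation in \eqref{master} is at most
\[
1+\tfrac12d\|a^F\|^2-\lambda\T a+\frac{\|\lambda\|^2}{2d_j}+o(1).
\]
Here $\lambda\T a=d\|a^F\|^2+\sqrt s\,|a_j|$. Also $\|\lambda\|^2/d_j=d\|a^F\|^2+o(1)$, because $d\|a^F\|^2\le R^{11}$. The terms in $a^F$ cancel, and what remains is at most $2-\sqrt s\,\alpha$. Thus
\[
\PP(\mc E)\le2d^{2R+1}\exp(2-R^{9/2}).
\]

\textbf{Step 4}: \emph{the final guess.} For a fixed set $\mc J$ with $|\mc J|\le d/100$, we have $\EE_c\,e^{|\mc J\cap\supp c|}\le e^{2|\mc J|/R}\le e^{s/50}$. So $|\mc J\cap\supp c|\ge s/5$ has prior probability at most $e^{-s/6}$. By \eqref{master} with $j=R$, the probability that $\mc G_R$ holds and the player wins is at most $2d^{2R+1}\exp(1+R^{11}-s/6)$.

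Add this to the bounds of Steps 1 and 3 over $j\le R$. Since $\log d^{2R+1}=O(R\log R)$, the total is at most $e^{-R}$.
\end{proof}

\begin{lemma}\label{lem:calls}
Suppose that an algorithm makes fewer than $NK$ calls, at arbitrary points of $\R^n$. The probability that the instance is regular and the output is a $(\frac1{25},\frac\zeta{100},2\zeta)$-point is at most $\frac1{20}$.
\end{lemma}

\begin{proof}
Disclose the planted pairs of level $0$. The linear part of $f$ is then known, so each call can be answered from one product $Hx$. Block $B$ of this product has the form
\[
(Hx)_B=U_B\sum_{B'}G_{BB'}\,U_{B'}\T x_{B'},
\]
where $U_B$ belongs to the layer of $B$. The scalars $G_{BB'}$ are known, and vanish if the levels of $B$ and $B'$ differ by more than one.

We simulate the algorithm while maintaining one orthonormal list $h_1,h_2,\dots$ and its images under the matrices of all undisclosed layers. Before call number $\ell$, exactly the levels below $\ell$ have been disclosed. To answer it, take in turn each block $x_B$ of level at least $\ell$. If $x_B$ is not in the span of the vectors $U_Bh_i$, make a backward step in the layer of $B$ with its normalized orthogonal component. Append the resulting vector to the list, and apply it in a forward step to every other undisclosed layer. After this, $U_B\T x_B$ is a known combination of the list for all these blocks. The blocks of $Hx$ of level greater than $\ell$ are therefore known. Disclosing level $\ell$ determines the rest.

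The list has at most $NK\cdot n/d\le R$ members, and level $NK$ is never disclosed. Abort as soon as a backward step returns a vector $h$ with $|e_1\T h|>\alpha$. Otherwise let $\mc J$ be the set of saturated coordinates of the block $z_{N1}$ of the output, or the empty set if there are more than $d/100$ of them.

Fix a layer, all other planted pairs, and the randomness of the algorithm. Until this layer is disclosed or the simulation ends, the simulation is a legal strategy in the game against it. An abort is a win in the layer where it occurs. Suppose there is no abort, the instance is regular, and the output is a point of the stated kind. By Lemma~\ref{lem:chain}, $z_{N1}$ has at most $s(64NK^2)^2\le d/100$ saturated coordinates, and $\mc J$ wins in layer $(NK,1)$. By Lemma~\ref{lem:game}, the probability in question is at most $k(NK+1)e^{-R}\le\frac1{20}$.
\end{proof}

\begin{theorem}\label{thm:lower}
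There are absolute constants $c_0,C_0>0$ with the following property. Let $L,\Delta,\epsilon,\gamma>0$ and $\delta\ge0$ satisfy $\gamma\le c_0L$ and $\delta+\gamma\epsilon^2/L^2\le c_0\Delta$, and define $\mc N$ by \eqref{N}. Then there is a polyhedron $\Omega\subset\R^n$ containing $0$, with $n\le C_0\mc N^{C_0}$, $m\le2n$ and at most $4n$ nonzeros in $A$, for which the following holds.

For every randomized algorithm that knows $\Omega$ and makes at most $c_0\mc N$ calls, there is a quadratic $f$ with $\|H\|\le L$ and $f(0)-\min_\Omega f\le\Delta$ on which the algorithm outputs an $(\epsilon,\delta,\gamma)$-point with probability at most $\frac1{10}$.
\end{theorem}

\begin{proof}
Let $K=\lfloor\sqrt{L/(300\gamma)}\rfloor$, which is at least $k$ if $c_0$ is small. Put
\[
r^2=6\cdot10^4\Big(\frac{\epsilon^2}{L^2}+\frac{K^2\delta}L\Big),
\]
and consider $\hat f(x)=\frac16Lr^2f(x/r)$ on $r\Omega$. Its Hessian has norm at most $L$. Since
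\[
\frac{6\epsilon}{Lr}\le\frac1{25},\qquad\frac{6\delta}{Lr^2}\le\frac\zeta{100},\qquad\frac{6\gamma}L\le2\zeta,
\]
every $(\epsilon,\delta,\gamma)$-point $x$ of $\hat f$ gives a $(\frac1{25},\frac\zeta{100},2\zeta)$-point $x/r$ of $f$. For a regular instance, Lemma~\ref{lem:coer} gives
\[
\hat f(0)-\min_{r\Omega}\hat f\le\frac{Lr^2Nk}{4K^2}\le C_2N\Big(\delta+\frac{\gamma\epsilon^2}{L^2}\Big)
\]
with an absolute constant $C_2$. Let $N$ be the largest integer for which the right side is at most $\Delta$. If $c_0$ is small, then $N\ge1$ and $c_0\mc N<NK=O(\mc N)$. The dimension is polynomial in $NK$.

By Lemmas~\ref{lem:reg} and~\ref{lem:calls}, the algorithm succeeds with probability at most $\frac1{10}$ conditional on regularity. Hence it does so on some fixed regular instance.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $L,\rho,\Delta>0$. Let $\epsilon$ be sufficiently small, $\gamma=\sqrt{\rho\epsilon}$ and $0\le\delta\le\epsilon^2/L$. Under Assumptions~\ref{as:a} and~\ref{as:b}, $\widetilde O(\mc N)$ calls suffice to find an $(\epsilon,\delta,\gamma)$-point with probability $\frac23$. A constant multiple of $\mc N$ calls is necessary in some dimension polynomial in $1/\epsilon$. For $\delta=0$, $\mc N=L^{5/2}\rho^{-3/4}\Delta\,\epsilon^{-11/4}$.
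\end{corollary}

\begin{proof}
Since $\gamma\le L$, we have $\delta+\gamma\epsilon^2/L^2\le2\epsilon^2/L\le2\gamma^3/\rho^2$. So the bound of Theorem~\ref{thm:upper} is $\widetilde O(\mc N)$. Theorem~\ref{thm:lower} gives the converse.
\end{proof}

\section{Conclusions}\label{sec:concl}

With curvature tolerance $\sqrt{\rho\epsilon}$, the second-order test of an active set method has oracle complexity $\epsilon^{-11/4}$ on general polyhedra, up to logarithms. Gradient projection delivers exact complementarity at no extra cost for the first-order test. For the second-order test, exact complementarity costs a factor $L/\gamma$ more than a tolerance $\delta=\epsilon^2/L$, and \eqref{N} gives the cost for every tolerance in between.

The constants in the algorithm were chosen for the proof, and no practical performance is claimed. The lower bound concerns high dimension and does not apply when the whole Hessian is returned at unit cost. We have not determined the exact exponent for boxes, which is smaller by Corollary~\ref{cor:box}, nor the complexity for $\delta>\epsilon^2/L$.

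\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:round}}

The procedure is a form of the purification step of linear programming. For $i\notin\mc A(z)$, define the linear function $\ell_i(u)=(Au)_i/(b-Az)_i$ on $V(z)$. For $u\in V(z)$, the point $z+u$ lies in $\Omega(z)$ exactly when $\ell_i(u)\le1$ for all $i$. Choose a set $\mc B$ of at most $n$ indices such that every $\ell_i$ is a combination of $\{\ell_j:j\in\mc B\}$ with coefficients in $[-2,2]$. Such an approximate barycentric spanner exists and can be computed with polynomially many operations \cite{AK}. Put $\ell=\sum_{j\in\mc B}\ell_j$.

If $z+u\in\Omega(z)$ and $\ell(u)\ge0$, then $\sum_{j\in\mc B}|\ell_j(u)|\le2n$, and so
\begin{equation}\label{ell}
|\ell_i(u)|\le4n\qquad\text{for all }i. \tag{A.1}
\end{equation}
Start with $u=0$. Suppose that some $\ell_i$ has norm greater than $1/\tau$ on $V(z+u)$. Choose a unit vector $e\in V(z+u)$ with $|\ell_i(e)|>1/\tau$ and $\ell(e)\ge0$, and move $u$ along $e$ until a new constraint becomes active. By \eqref{ell}, this happens within distance $8n\tau$. The dimension of $V(z+u)$ drops, so there are at most $n$ such moves.

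Let $y=z+u$ be the final point. Then $\|u\|\le8n^2\tau$, and \eqref{ell} shows that $z-u/(4n)\in\Omega(z)$. This is (i). Every $\ell_i$ has norm at most $1/\tau$ on $V(y)$, which gives (ii). \qed

\end{document}
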